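# ATTAINING THE LOWER BOUND FOR THE MAXIMUM BIAS OF MULTIVARIATE LOCATION UNDER SMALL CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adrover and Yohai (2002) showed that, at a unimodal elliptical model, no affine equivariant location estimate has a smaller maximum bias than the univariate median. Their projection estimate exceeds this bound by a factor of about two. We show that whether the bound can be attained depends on the model. For the multivariate Cauchy, and for every Student model with at most one degree of freedom, an affine equivariant estimate based on two-dimensional projections attains it exactly. This holds in every dimension, for each contamination fraction below a dimension-free threshold; the estimate is tuned to the model and to the fraction. The same is true of the bivariate normal. For the normal in any dimension and small contamination, the estimate is within a factor 1.17 of the bound. In contrast, for some light-tailed models in dimensions 2, 3 and 4 the bound is unattainable even to first order in the contamination. We also prove the conjecture of Adrover and Yohai on independent Cauchy marginals.

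*Key words and phrases.* Minimax bias, affine equivariance, projection estimates, elliptical distributions.

## 1. Introduction

Huber (1964) proved that the median has the least maximum bias among translation equivariant estimates of the center of a symmetric unimodal distribution $H_0$. For a contamination fraction $\varepsilon$ this bias is

$$d_1(\varepsilon)=H_0^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

Using the two-point argument of He and Simpson (1993), Adrover and Yohai (2002) proved that $d_1(\varepsilon)$ is also a lower bound for affine equivariant estimates at a unimodal elliptical model with marginal $H_0$. They computed the maximum bias of the median-based projection (MP) estimate of Tyler (1994), which is about $2d_1(\varepsilon)$ for small $\varepsilon$. This leaves open whether the loss comes from the estimate or from the bound.

The factor two occurs repeatedly. It holds for Tukey's median [Chen and Tyler (2002)], and it is the general guarantee for minimum distance estimates [Donoho and Liu (1988), He and Simpson (1993)]. Zuo, Cui and Young (2004) study the bias of further estimates based on projection depth. Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2020) obtain optimal orders of magnitude. For the normal model with known covariance, Diakonikolas et al. (2018) reach the factor $\sqrt2$, which comes from Jung's inequality between diameter and circumradius. Gupta, Hopkins and Price (2024) show that Jung's factor cannot be removed when only a covariance bound is assumed. We know of no published affine equivariant location estimate with minimax bias in dimension $p\ge2$.

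In this paper we construct one for small $\varepsilon$, for a class of heavy-tailed models in every dimension and for the bivariate normal. Its maximum bias is exactly $d_1(\varepsilon)$. At these models, therefore, neither the dimension nor the unknown scatter costs any bias. We also show that no such theorem holds for all unimodal elliptical models.

The difficulty lies in the scatter matrix. A contaminated distribution may be compatible with many central models, and an estimate must be close to all their centers. If the models share one scatter matrix, the first-order problem is to minimize mean width for a given circumradius, and a segment is optimal [Linhart (1977)]. Otherwise, changes of scatter can mask changes of location, and three models may be harder to tell apart than two. Our main tool is a collection of partitions whose cell probabilities react to location but, to first order, not to scatter.

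The results have limits. The threshold for $\varepsilon$ is not explicit, we give no efficient algorithm, and for the normal model with $p\ge3$ we obtain the factor 1.17 without deciding whether it can be lowered to 1.

Section 2 contains the definitions and a new lower bound. Section 3 introduces the estimate and gives its maximum bias. Section 4 treats particular models, and Section 5 the conjecture on Cauchy marginals. All proofs are collected in the Appendix.

## 2. A three-point lower bound

Let $p\ge2$, $\theta=(\mu,\Sigma)$ and $\|x\|_\Sigma=(x'\Sigma^{-1}x)^{1/2}$. The central model $F_\theta$ has density

$$f_\theta(x)=(\det\Sigma)^{-1/2}f_0(\|x-\mu\|_\Sigma^2),$$

with $f_0$ known and $\theta$ unknown. Under $F_{(0,I)}$, one coordinate has distribution function $H_0$ and density $h_0$, and two coordinates have joint density $g(\|\cdot\|)$. Except in Section 5 we assume:

**A1.** The densities $f_{(0,I)}$ and $g(\|\cdot\|)$ are continuously differentiable, with negative radial derivative away from the origin.

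Let $\mathcal V_\varepsilon(F_\theta)$ be the set of all mixtures $(1-\varepsilon)F_\theta+\varepsilon G$. The maximum bias of a functional $T$ is

$$B(T,\varepsilon)=\sup_\theta\ \sup_{F\in\mathcal V_\varepsilon(F_\theta)}\|T(F)-\mu\|_\Sigma .$$

We write $B^*(\varepsilon)$ for its infimum over affine equivariant $T$. Theorem 1 of Adrover and Yohai (2002) states that

$$B^*(\varepsilon)\ge d_1(\varepsilon).\tag{1}$$

Our results involve two numbers that depend only on $g$. Put

$$P(w)=\frac{\int_w^\infty\rho g(\rho)\,d\rho}{\int_0^\infty\rho g(\rho)\,d\rho},\qquad L(w)=\frac{\int_w^\infty g(\rho)\,d\rho}{\int_0^\infty g(\rho)\,d\rho}.$$

Let $w_1$ solve $P(w)=1/2$, and let $w_2$ be the smallest solution of $4P(w)-P(2w)=1$. Define

$$\beta=1-2L(w_1),\qquad \tau=\frac{3\sqrt3}{4}\big(1-2L(w_2)+L(2w_2)\big).$$

**THEOREM 1.** *Under A1,*

$$\liminf_{\varepsilon\to0}\frac{B^*(\varepsilon)}{d_1(\varepsilon)}\ge\frac1\tau .$$

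Thus (1) is not sharp when $\tau<1$. In that case no affine equivariant estimate has contamination sensitivity as small as that of the median, $1/(2h_0(0))$.

## 3. A planar projection estimate and its maximum bias

Let $\mathcal C$ be the class of sets $\{x:(a'x,b'x)\in D\}$, where $a,b\in\mathbb R^p$ and $D\subset\mathbb R^2$ is a Boolean combination of at most eight half-planes. For $\delta\ge0$, the parameters compatible with $F$ are

$$\Theta(F)=\{\theta:(1-\varepsilon)F_\theta(C)\le F(C)+\delta\ \text{ for all }C\in\mathcal C\}.$$

Define

$$T_{\varepsilon,\delta}(F)=\arg\min_{t\in\mathbb R^p}\ \sup_{(\mu,\Sigma)\in\Theta(F)}\|t-\mu\|_\Sigma .\tag{2}$$

If $\Theta(F)$ is empty or there is no unique minimizer, we use the MP estimate instead. Since $\mathcal C$ is affine invariant, $T_{\varepsilon,\delta}$ is affine equivariant.

Taking the center of the compatible parameters is a standard minimax device, and comparing probabilities over a Vapnik–Chervonenkis class follows Yatracos (1985). The new point is the value of the radius in (2).

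We consider three cases, each with a constant $\Gamma$.

- **(a)** A1 holds, $\beta\ge0.73$, $\tau\ge1.203$, and $p\ge2$ is arbitrary. Here $\Gamma=1$.
- **(b)** The model is normal and $p=2$. Here $\Gamma=1$.
- **(c)** The model is normal and $p\ge2$ is arbitrary. Here $\Gamma=1.17$.

**THEOREM 2.** *In each case there is $\varepsilon_0>0$, depending on $g$ but not on $p$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. In cases (a) and (b),*

$$B(T_{\varepsilon,0},\varepsilon)=B^*(\varepsilon)=d_1(\varepsilon).$$

*In case (c), $B(T_{\varepsilon,0},\varepsilon)\le1.17\,d_1(\varepsilon)$.*

**REMARK 1.** The first assertion is an exact equality at each $\varepsilon\le\varepsilon_0$. For a normal or Student model, $g$ is the same in all dimensions, so one threshold serves for all $p$.

The bias constant is preserved in finite samples.

**THEOREM 3.** *In cases (a)–(c) there are an absolute constant $K$ and constants $K_1,\varepsilon_1>0$ depending only on $g$ with the following property. Let $F_n$ be the empirical distribution of $n$ independent observations from $F\in\mathcal V_\varepsilon(F_\theta)$. Let $s>0$ and $\delta=K\sqrt{(p+s)/n}$. If $\varepsilon+\delta\le\varepsilon_1$, then with probability at least $1-e^{-s}$,*

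$$\|T_{\varepsilon,\delta}(F_n)-\mu\|_\Sigma\le\Gamma d_1(\varepsilon)+K_1\sqrt{\frac{p+s}{n}} .$$

## 4. Particular models

**THEOREM 4.** (i) *The multivariate Student model with $0<\nu\le1$ degrees of freedom belongs to case (a). Hence $B^*(\varepsilon)=d_1(\varepsilon)$ for all $p\ge2$ and $\varepsilon\le\varepsilon_0(\nu)$. For the multivariate Cauchy this reads*

$$B^*(\varepsilon)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)} .$$

(ii) *Let $f_0(s)\propto\exp(-s^m)$, with $m$ sufficiently large. For $p=2,3,4$, the quantity $\liminf_{\varepsilon\to0}B^*(\varepsilon)/d_1(\varepsilon)$ exceeds $1.05$, $1.01$ and $1.002$, respectively.*

For the normal model, $P(w)=e^{-w^2/2}$ and $L(w)=2(1-\Phi(w))$. To the digits shown, $w_1=1.1774$, $w_2=1.6627$, $L(w_1)=0.2390$ and $L(w_2)=0.0964$. Dropping the positive term $L(2w_2)$ gives

$$\beta\ge0.52,\qquad\tau\ge1.048.\tag{3}$$

**REMARK 2.** At the normal model $\tau\approx1.05$. Theorem 1 then gives no obstruction, but the sufficient condition (a) fails. This is why the case $p\ge3$ remains undecided.

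## 5. Independent Cauchy marginals

In their Remark 4, Adrover and Yohai (2002) conjecture that the maximum bias of the MP estimate depends on $p$ when the coordinates are independent Cauchy variables. They credit Tyler with the corresponding fact for Tukey's median; see also Chen and Tyler (2004).

Recall that $T_{\rm MP}(F)$ minimizes the outlyingness

$$O(t)=\sup_{a\ne0}\frac{|a't-\operatorname{med}_F(a'X)|}{\operatorname{MAD}_F(a'X)} .$$

For $Y\sim H_0$, define $m_1(y)$, $d_2$ and $d_0$ by

$$\Pr(|Y-y|\le m_1(y))=\frac{1-2\varepsilon}{2(1-\varepsilon)},\qquad \Pr(|Y-d_1|\le d_2)=\frac1{2(1-\varepsilon)},\qquad d_0=\max_{0\le y\le d_1}\frac y{m_1(y)} .$$

At the spherical Cauchy model, their Theorem 4 gives the maximum bias $d_1+d_0d_2$.

**THEOREM 5.** *Let $F_0$ have $p\ge2$ independent standard Cauchy coordinates, let $H_0$ be standard Cauchy, and let $0<\varepsilon<1/2$. Then*

$$\sup_{F\in\mathcal V_\varepsilon(F_0)}\|T_{\rm MP}(F)\|=\sqrt p\,(d_1+d_0d_2).$$

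## APPENDIX

Matrix norms are operator norms. Let $f$ be either density in A1. Radial monotonicity makes $(1+\|x\|)\nabla f$ integrable. Hence the density with parameter $(\mu,I+E)$ has the $L^1$ expansion

$$f+\dot f_{\mu,E}+o(\|\mu\|+\|E\|),\qquad \dot f_{\mu,E}=-\mu'\nabla f-\tfrac12\big(x'E\nabla f+f\operatorname{tr}E\big).\tag{4}$$

A set $C\in\mathcal C$ is a cylinder over a plane. Working in that plane, with $f=g(\|\cdot\|)$, put

$$z(C)=-\frac1{2h_0(0)}\int_C\nabla f,\qquad M(C)=-\int_C\big(x\nabla f'+fI\big),$$

and extend both by zero to $\mathbb R^p$. The matrix $M(C)$ is symmetric. Applying (4) to the bivariate marginal gives

$$F_{(\mu,I+E)}(C)=F_{(0,I)}(C)+2h_0(0)\,\mu'z(C)+\tfrac12\operatorname{tr}(EM(C))+o(\|\mu\|+\|E\|).\tag{5}$$

For given $g$, the remainder is uniform in $C$ and $p$.

Call $C$ *neutral* if $M(C)=0$. For a unit vector $e$, the half-space $\{e'x>0\}$ is neutral and has $z=e/2$. Note also that $h_0(0)=2\int_0^\infty g$.

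**LEMMA 1.** *Let $e,\tilde e$ be orthonormal.*

(i) *The half-space $\{e'x>0\}$ splits into two neutral sets with vectors $z=(e\pm\beta\tilde e)/4$.*

(ii) *There is a partition of $\mathbb R^p$ into three neutral sets with vectors $\lambda e$ and $-\lambda e/2\pm\tilde\lambda\tilde e$ for each of the pairs*

$$(\lambda,\tilde\lambda)=\Big(\frac12,\frac\beta4\Big),\qquad(\lambda,\tilde\lambda)=\Big(\frac\tau3,\frac{\tau}{2\sqrt3}\Big).$$

(iii) *At the normal model there is also such a partition with $\lambda\ge0.110$ and $\tilde\lambda\ge0.457$.*

**PROOF.** Use the coordinates $x_1=e'x$ and $x_2=\tilde e'x$.

(i) Let $\chi$ equal $1$ on $(0,w_1)$, $-1$ on $(w_1,\infty)$ and $0$ elsewhere. Take the sets with indicators $\frac12(\mathbb 1\{x_1>0\}\pm\psi)$, where $\psi=\chi(x_1)\operatorname{sign}x_2$. Since $\psi$ is odd in $x_2$, it contributes only to $z_2$ and $M_{12}$. Integrating in $x_2$,

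$$-\int\psi\,\partial_2f=2\int\chi g=h_0(0)\beta,\qquad-\int\psi\,x_1\partial_2f=2\int\chi(\rho)\rho g(\rho)\,d\rho=0 .$$

(ii) For the first pair, keep $\{x_1>0\}$ and split its complement by (i).

For the second, write $w=w_2$. Let $e_1,e_2,e_3$ be the unit vectors at angles $0^\circ,120^\circ,240^\circ$, and put $y_j=e_j'x$. The set $\{\min_jy_j>-w\}$ is a triangle with vertices $2we_j$. Inside it, assign $x$ to $C_j$ if $y_j$ is the largest of the three values. Outside it, assign $x$ to $C_j$ if $y_j$ is the middle value. This uses six lines.

The matrices $M(C_j)$ have equal traces and sum to zero. Together with reflection symmetry, this leaves only $z_1(C_1)$ and $M_{11}(C_1)$ to be computed. If $n$ is the inward normal, then

$$2h_0(0)z_1=\int_{\partial C_1}n_1f,\qquad M_{11}=\int_{\partial C_1}x_1n_1f .$$

The upper half of $\partial C_1$ consists of the following pieces.

| Piece | Range | $x_1$ | $n_1$ |
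|---|---|---|---|
| ray at $60^\circ$ | $0<\rho<w$ | $\rho/2$ | $\sqrt3/2$ |
| ray at $60^\circ$ | $\rho>w$ | $\rho/2$ | $-\sqrt3/2$ |
| ray at $120^\circ$ | $\rho>2w$ | $-\rho/2$ | $\sqrt3/2$ |
| two halves of the side $y_3=-w$ | $0<s<\sqrt3w$, $\rho^2=w^2+s^2$ | $(w\pm\sqrt3s)/2$ | $\mp1/2$ |

In $z_1$ the two halves of the side cancel. Doubling to include the lower half, we get

$$z_1=\frac{\sqrt3}4\big(1-2L(w)+L(2w)\big)=\frac\tau3 .$$

Using $s\,ds=\rho\,d\rho$ on the side,

$$M_{11}=\frac{\sqrt3}2\Big(\int_0^w-\int_w^\infty-\int_{2w}^\infty-\,2\int_w^{2w}\Big)\rho g(\rho)\,d\rho .$$

This is proportional to $1-4P(w)+P(2w)=0$.

(iii) At the normal model, $z(C)=E[X\mathbb 1_C]/\kappa$ with $\kappa=\sqrt{2/\pi}$, and $M(C)=E[(XX'-I)\mathbb 1_C]$. Let $a\approx0.2816$ solve $a\phi(a)=2\phi(2)$, where $\phi=\Phi'$. Put

$$J=[a,2],\qquad\alpha=\phi(a)-\phi(2)\approx0.32944,\qquad q=\Phi(2)-\Phi(a)\approx0.36637 .$$

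Since $\int_J(x^2-1)\phi=0$, the set $D=\{x_1\in J,\ |x_2|\notin J\}$ is neutral. Its vector is $\lambda e$, with $\lambda=\alpha(1-2q)/\kappa\approx0.11035$.

Split the complement of $D$ by the sign of $\psi=\operatorname{sign}(x_2)[\operatorname{sign}(x_1+w)-\mathbb 1_D]$, where $w>0$. Again $\psi$ is odd in $x_2$, and

$$E[\psi X_1X_2]=2\kappa\phi(w)-\alpha(\kappa-2\alpha).$$

This vanishes at $w\approx2.294$, so both parts are then neutral. Finally,

$$2\tilde\lambda=E[\psi X_2]/\kappa=2\Phi(w)-1-q(1-2\alpha/\kappa)\approx0.9144 .$$

This partition uses eight lines. □

**PROOF OF THEOREM 1.** Keep the notation $w,e_j,y_j,C_j$ from the proof of Lemma 1(ii), and let $\Pi$ be the projection onto the plane of the $e_j$. Consider the three parameters

$$\mu_j=re_j,\qquad\Sigma_j=I-\frac rw(2e_je_j'-\Pi).$$

Write $\nabla f=-k(\|x\|)x$ with $k>0$. By (4), the derivative of $f_{\theta_j}$ at $r=0$ is

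$$k(\|x\|)\Big(y_j-\frac{y_j^2}w+\frac{\|\Pi x\|^2}{2w}\Big).$$

This is greatest for the $y_j$ nearest to $w/2$. Since $y_1+y_2+y_3=0$, the nearest is the largest value when $\min y_j>-w$, and the middle value otherwise. So the $j$th derivative is the greatest precisely on $C_j$. These sets are neutral, and hence

$$\int\max_jf_{\theta_j}=1+2h_0(0)r\sum_je_j'z(C_j)+o(r)=1+2h_0(0)\tau r+o(r).$$

On the other hand, $1/(1-\varepsilon)=2H_0(d_1)=1+2h_0(0)d_1+o(d_1)$. Fix $0<b<1/\tau$ and take $r=bd_1$. For small $\varepsilon$, the function $(1-\varepsilon)\max_jf_{\theta_j}$ has integral at most one. Some $F$ therefore lies in all three neighborhoods $\mathcal V_\varepsilon(F_{\theta_j})$.

Every point is at Euclidean distance at least $r$ from some $\mu_j$, and $\Sigma_j\to I$. Thus $B(T,\varepsilon)\ge(1-o(1))bd_1$, uniformly in $T$. □

For a finite set $U$ of unit vectors, let $v(U)$ be the supremum of $\sum_ju_j'z(C_j)$. It is taken over all partitions of $\mathbb R^p$ into at most four neutral sets $C_j$, and all choices $u_j\in U$.

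**LEMMA 2.** *Suppose that $0$ lies in the convex hull of $U$. In cases (a) and (b) there are $u_1,u_2,u_3\in U$, not necessarily distinct, such that with $c=\|u_2-u_3\|$,*

$$\|u_1+u_2\|\le c,\qquad\|u_1+u_3\|\le c,\qquad v(U)\ge1+c/1000 .$$

*In case (c), $v(U)\ge0.8556$.*

**PROOF.** Write $b_{ij}=u_i'u_j$. Choose $u_1,u_2$ with the least inner product $b_{12}=-\gamma$; then $\gamma>0$. Choose $u_3$ with $b_{13}+b_{23}\le0$, and label so that $b_{13}\le b_{23}$. The sides $a=\|u_1-u_2\|$, $b=\|u_1-u_3\|$ and $c$ satisfy

$$2\ge a\ge b\ge c,\qquad b^2+c^2\ge4.\tag{6}$$

This gives $\|u_1+u_j\|^2\le4-b^2\le c^2$ for $j=2,3$. If $c=0$, two half-spaces give $v(U)\ge1$. So assume $c>0$.

Let $\ell_s$ be the height of the triangle over its side $s$. Apply Lemma 1(ii) with $\tilde e$ along that side and $e$ along the height. We obtain

$$v(U)\ge v_1:=\frac{\ell_c}2+\frac{\beta c}4,\qquad v(U)\ge\frac\tau3\Big(\ell_s+\frac{\sqrt3}2s\Big)\quad(s=a,c).\tag{7}$$

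By (6), the foot of the height $\ell_c$ is at distance $(b^2+c^2-a^2)/(2c)\in[0,c/2]$ from $u_3$. Therefore

$$\ell_c^2\ge b^2-c^2/4\ge4-5c^2/4.\tag{8}$$

Put $\varphi(b,c)=\sqrt{b^2-c^2/4}+\sqrt3c/2$. For $c\le b$ this function increases in both arguments, and it is concave in $(b^2,c^2)$.

*Case (c).* For $c\le1$, (3), (8) and concavity give $v_1\ge0.95$. For $c\ge1$, the pair $(b^2,c^2)$ dominates a point of the segment from $(3,1)$ to $(2,2)$. At both ends $\varphi\ge\sqrt6$. Hence $v(U)\ge1.048\sqrt6/3\ge0.8556$.

*Case (a), $c\le1$.* The concave function $\frac12\sqrt{4-5c^2/4}+0.1825c$ equals $1$ at $c=0$ and exceeds $1.01$ at $c=1$. So $v_1\ge1+c/100$.

Since $c\le2$, in the rest of case (a) it suffices to prove $v(U)\ge1.002$.

*Case (a), $c\ge1$ and $\gamma\ge0.2$.* If $b^2\ge2.36$, then $(b^2,c^2)$ dominates a point of the segment from $(3,1)$ to $(2.36,1.64)$. At both ends $\varphi>2.5$.

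If $b^2<2.36$, then $b^2-c^2\le0.72$. Since $a^2=2+2\gamma\ge2.4$,

$$\ell_a^2=\frac{b^2+c^2}2-\frac{a^2}4-\frac{(b^2-c^2)^2}{4a^2}\ge1.946-\frac{a^2}4 .$$

The resulting lower bound for $\ell_a+\sqrt3a/2$ increases for $a\le2$. It is therefore at least $\sqrt{1.346}+\sqrt{1.8}>2.5$. In both situations (7) gives $v(U)\ge2.5\tau/3>1.002$.

*Case (a), $\gamma\le0.2$.* Choose a fourth point $u_4\in U$ with $u_4'(u_1/2+u_2+u_3)\le0$. Put

$$s=\max(b_{23},0),\qquad t=b_{14},\qquad y=u_1+u_4-u_2-u_3 .$$

All inner products are at least $-\gamma$. Moreover, $b_{13}\le-|b_{23}|$ and $b_{24}+b_{34}\le-t/2$. It follows that $0\le s\le\gamma$, $-\gamma\le t\le4\gamma$, and

$$\begin{aligned}
\|y\|^2&\ge4+2\gamma+4s+3t\ge3.8,\\
|y'(u_2-u_3)|&\le|b_{12}-b_{13}|+|b_{24}-b_{34}|\le3.5\gamma,\\
|y'(u_1-u_4)|&=|b_{24}+b_{34}-b_{12}-b_{13}|\le2.5\gamma .
\end{aligned}$$

Let $Q$ be the projection onto $y^\perp$. By Lemma 1(i), split $\{y'x>0\}$ along $Q(u_1-u_4)$, and split its complement along $Q(u_2-u_3)$. This gives

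$$\begin{aligned}
v(U)&\ge\tfrac14\|y\|+\tfrac\beta4\big(\|Q(u_2-u_3)\|+\|Q(u_1-u_4)\|\big)\\
&\ge\tfrac14\sqrt{4+2\gamma+4s+3t}+0.1825\big(\sqrt{2-2s-0.65\gamma}+\sqrt{2-2t-0.33\gamma}\big).
\end{aligned}$$

The last expression is concave in $(\gamma,s,t)$, which ranges over a pyramid. At the apex $(0,0,0)$ it exceeds $1.016$. At the other vertices $\gamma=0.2$ and

$$(s,t)=(0,-0.2),\ (0.2,-0.2),\ (0,0.8),\ (0.2,0.8).$$

There it exceeds $1.015$, $1.036$, $1.006$ and $1.015$, respectively. So $v(U)\ge1.006$.

*Case (b).* If $U$ contains an antipodal pair, take $c=0$. Otherwise replace the triple above by an acute triangle in $U$, which exists by Carathéodory's theorem. Let its angles be $\alpha_1\ge\alpha_2\ge\alpha_3$. Its sides $a,b,c$ equal $2\sin\alpha_1,2\sin\alpha_2,2\sin\alpha_3$ and again satisfy (6). Its heights are

$$\ell_c=\cos\alpha_3+\cos(\alpha_1-\alpha_2),\qquad\ell_a=\cos\alpha_1+\cos(\alpha_2-\alpha_3).$$

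By (3) and Lemma 1, $v(U)$ is at least each of

$$V_1=0.5\,\ell_c+0.26\sin\alpha_3,\qquad V_2=0.349(\ell_c+\sqrt3\sin\alpha_3),\qquad V_3=0.11\,\ell_a+0.914\sin\alpha_1 .$$

These functions are concave in the angles. The possible angles lie in a triangle whose vertices are the first three rows below. The next three rows lie on its edges, and the last lies in its interior. The entries are lower bounds.

| Angles in degrees | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|
| (90, 90, 0) | 1 | | |
| (60, 60, 60) | | 1.047 | |
| (90, 45, 45) | | | 1.024 |
| (66, 66, 48) | 1.027 | 1.031 | |
| (72, 54, 54) | | 1.026 | 1.013 |
| (90, 62, 28) | 1.004 | | 1.005 |
| (74, 60, 46) | 1.019 | 1.015 | 1.015 |

Joining the interior point to the other six divides the domain into six triangles. For each of them, one column has entries at all three vertices. By concavity, $v(U)\ge1+0.004\,\alpha_3/60^\circ\ge1+c/1000$. □

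When $c$ is small, the gain in Lemma 2 may be smaller than the remainder in (5). The next lemma allows an exact argument in that situation.

**LEMMA 3.** *There is $k>0$, depending only on $g$, with the following property. Let $\Delta=\|\mu\|+\|E\|\le k$, and let $D$ be a closed half-space containing $0$. Then there is $C\subset D$ such that $C$ and $D\setminus C$ belong to $\mathcal C$ and*

$$|F_{(\mu,I+E)}(C)-F_{(0,I)}(C)|\ge k\Delta .$$

**PROOF.** Some unit vector $a$ has $|a'\mu|\ge\Delta/2$ or $|a'Ea|\ge\Delta/2$. Projecting onto a plane that contains $a$ and the normal of $D$ reduces the claim to $p=2$.

Let $D_0\subset D$ be the parallel half-plane whose boundary contains $0$. After a rotation, $D_0$ is fixed. On the five-dimensional space of pairs $(\mu,E)$, consider the seminorm

$$N(\mu,E)=\sup_{H\text{ half-plane}}\Big|\int_{H\cap D_0}\dot f_{\mu,E}\Big| .$$

If $N(\mu,E)=0$, the Cramér–Wold theorem shows that $\dot f_{\mu,E}$ vanishes on $D_0$. Since $g'<0$, the function $\mu'x+x'Ex/2$ is then constant on each centered half-circle in $D_0$. This forces $\mu=0$ and $E=tI$, with $t(\rho g'+2g)\equiv0$. As $g$ is bounded and positive, $t=0$.

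So $N$ is a norm, and it is bounded below by a multiple of $\Delta$. The claim follows from (4). □

**LEMMA 4.** *In cases (a)–(c) there is $\eta_0>0$, depending only on $g$, with the following property. Let $\eta\le\eta_0$, and let $\Theta$ be a nonempty closed set of parameters such that*

$$\sum_jF_{\theta_j}(C_j)\le1+\eta\tag{9}$$

*for all partitions into at most four sets $C_j\in\mathcal C$ and all $\theta_j\in\Theta$. Then $\max_\Theta\|t-\mu\|_\Sigma$ has a unique minimizer in $t$, and its minimum $r$ satisfies*

$$r\le\Gamma\,d,\qquad\text{where }d=H_0^{-1}\big((1+\eta)/2\big).$$

**PROOF.** All constants below depend only on $g$.

*Step 1: the models are close.* By (9), the probabilities of a half-space under two members of $\Theta$ differ by at most $\eta$. Standardize one member to $(0,I)$, and let $(\mu,\Sigma)$ be another. For every unit vector $a$,

$$|H_0(a'\mu)-H_0(0)|\le\eta,\qquad\big|H_0\big(a'\mu+\sqrt{a'\Sigma a}\big)-H_0(1)\big|\le\eta .$$

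Hence $\|\mu\|+\|\Sigma-I\|=O(\eta)$. Thus $\Theta$ is compact and $r=O(\eta)$. The function $\max_\Theta\|t-\mu\|^2_\Sigma$ is strongly convex, so its minimizer is unique. Translate this minimizer to $0$.

There is nothing to prove if $r\le d$. We therefore assume

$$\eta<2H_0(r)-1\le2h_0(0)r.\tag{10}$$

Then $\|\Sigma-I\|=O(r)$ on $\Theta$.

By the optimality of $0$, there are finitely many members with $\|\mu\|_\Sigma=r$ whose vectors $\Sigma^{-1}\mu$ have $0$ in their convex hull. Let $U$ be the set of directions of these vectors. A member with direction $u$ satisfies

$$\mu=\frac{r\,\Sigma u}{\sqrt{u'\Sigma u}}=ru+O(r^2).\tag{11}$$

*Step 2: the first-order bound.* Apply (9) to neutral partitions, and use (5) and (11). This gives

$$\eta\ge2h_0(0)\,r\,\big(v(U)-o(1)\big),\tag{12}$$

where $o(1)\to0$ as $\eta\to0$, uniformly in $p$ and $\Theta$. Since $\eta\le2h_0(0)d$ and $1/0.8556<1.17$, Lemma 2 now settles case (c).

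In cases (a) and (b), take $u_1,u_2,u_3$ and $c$ from Lemma 2, with corresponding members $\theta_1,\theta_2,\theta_3$. Comparing (10) with (12) shows that $c=o(1)$, again uniformly.

*Step 3: the exact bound.* Let $D=\{u_1'x\le0\}$. By (11),

$$F_{\theta_1}(D^c)=H_0(r),\qquad F_{\theta_j}(D)=H_0(r\cos\omega_j)\quad(j=2,3),$$

where $\omega_j$ is the angle between $-\Sigma_j^{1/2}u_1$ and $\Sigma_j^{1/2}u_j$. For small $\eta$ the eigenvalues of $\Sigma_j$ lie in $[1/2,2]$. Then $\|u_1+u_j\|\le c$ implies $1-\cos\omega_j\le2c^2$. Consequently $\mu_3\in D$, and

$$F_{\theta_j}(D)\ge H_0(r)-2h_0(0)rc^2\qquad(j=2,3).$$

The vectors $\Sigma_j^{-1}\mu_j$ have directions $u_j$ and lengths at least $r/2$. Therefore

$$rc/2\le\|\Sigma_2^{-1}\mu_2-\Sigma_3^{-1}\mu_3\|=O\big(\|\mu_2-\mu_3\|+\|\Sigma_2-\Sigma_3\|\big).$$

Apply Lemma 3 after standardizing $\theta_3$. It gives a constant $k_1>0$ and a set $C\subset D$ with

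$$|F_{\theta_2}(C)-F_{\theta_3}(C)|\ge k_1rc .$$

Assign $C$ to whichever of $\theta_2,\theta_3$ gives it the greater probability. Assign $D\setminus C$ to the other, and $D^c$ to $\theta_1$. Then (9) yields

$$1+\eta\ge2H_0(r)+rc\big(k_1-2h_0(0)c\big).$$

Since $c=o(1)$, the last term is nonnegative when $\eta_0$ is small. This contradicts (10), and so $r\le d$. □

**PROOF OF THEOREMS 2 AND 3.** For any distribution $F$, the set $\Theta(F)$ is closed and satisfies (9) with $1+\eta=(1+4\delta)/(1-\varepsilon)$. If $\eta\le\eta_0$ and $\theta\in\Theta(F)$, Lemma 4 gives

$$\|T_{\varepsilon,\delta}(F)-\mu\|_\Sigma\le\Gamma H_0^{-1}\Big(\frac{1+4\delta}{2(1-\varepsilon)}\Big).\tag{13}$$

If $F\in\mathcal V_\varepsilon(F_\theta)$, then $\theta\in\Theta(F)$ with $\delta=0$. Together with (1), this proves Theorem 2.

The members of $\mathcal C$ are Boolean combinations of at most eight half-spaces, so $\mathcal C$ has Vapnik–Chervonenkis dimension $O(p)$. For such a class there is an absolute constant $K$ such that

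$$\sup_{C\in\mathcal C}|F_n(C)-F(C)|\le K\sqrt{(p+s)/n}$$

with probability at least $1-e^{-s}$ [Devroye and Lugosi (2001), Chapters 2–4]. On this event $\theta\in\Theta(F_n)$. Theorem 3 follows from (13), because $H_0^{-1}$ is Lipschitz near $1/2$. □

**PROOF OF THEOREM 4.** For any model, $P(2w_2)\le P(w_2)$ implies $P(w_2)\le1/3$. Also, $\beta$ and $\tau$ are unchanged by rescaling.

(i) After rescaling, $P(\rho)=(1+\rho^2)^{-\nu/2}$. We can write $L(\rho)=\int_0^{P(\rho)}\pi_\nu(u)\,du$, where $\pi_\nu$ is the probability density on $(0,1)$ given by

$$\pi_\nu(u)=\frac{u^{1/\nu}}{I_\nu\sqrt{1-u^{2/\nu}}},\qquad I_\nu=\nu\int_0^\infty(1+\rho^2)^{-1-\nu/2}d\rho\ge\nu .$$

For $\nu=1$ its distribution function is $\Lambda(u)=1-\sqrt{1-u^2}$.

With $y=u^{-2}$, the ratio $(\pi_\nu/\pi_1)^2$ is proportional to $(y-1)/(y^{1/\nu}-1)$. By convexity of $y^{1/\nu}$, it is nondecreasing in $u$. Hence $L(w_1)\le\Lambda(1/2)$, and $\beta\ge\sqrt3-1>0.73$.

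For $u\le1/3$ we have $u^{1/\nu-1}\le\nu$, and so $\pi_\nu(u)\le\pi_1(u)$. In the same range, $u^2/2\le\Lambda(u)\le0.515u^2$. Take $u=P(w_2)$, so that $P(2w_2)=4u-1$. Then

$$\begin{aligned}
2L(w_2)-L(2w_2)&=\int_0^u\pi_\nu+\int_{4u-1}^u\pi_\nu\le2\Lambda(u)-\Lambda(4u-1)\\
&\le1.03u^2-\frac{(4u-1)^2}2\le\frac4{6.97}-\frac12<0.0739 .
\end{aligned}$$

Thus $\tau\ge0.9261\cdot3\sqrt3/4>1.203$, and Theorem 2 applies.

(ii) These models satisfy A1. As $m\to\infty$, their functions $P$ and $L$ converge uniformly to those of the uniform distribution on the unit ball. For that distribution,

$$g\propto(1-\rho^2)^{(p-2)/2},\qquad P(w)=(1-w^2)^{p/2}\qquad\text{on }[0,1].$$

For $p\le4$, the inequality $P(w)\le1/3$ forces $2w>1$. So the equation for $w_2$ has a unique solution, given by $(1-w_2^2)^{p/2}=1/4$. Hence $\tau$ converges to $\frac{3\sqrt3}4(1-2L(w_2))$, computed for the ball.

- For $p=2$, $L(w_2)=1-\sqrt3/2$, and the limit is less than $0.951$.
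- For $p=3$, $L(w_2)=\frac2\pi(\omega-\sin\omega\cos\omega)$ with $\sin\omega=4^{-1/3}$, and the limit is less than $0.982$.
- For $p=4$, $L(w_2)=1-5\sqrt2/8$, and the limit is less than $0.9974$.

Now apply Theorem 1. □

**PROOF OF THEOREM 5.** We use the following univariate facts from Lemmas 2 and 4 of Adrover and Yohai (2002) and their proofs. Throughout $\mathcal V_\varepsilon(H_0)$,

$$|\mathrm{med}|\le d_1,\qquad\mathrm{MAD}\le d_2,\qquad|\mathrm{med}|/\mathrm{MAD}\le d_0 .$$

Under contamination by a point mass at $y\ge0$, the median is $\min(y,d_1)$. The MAD equals $m_1(y)$ for $y\le d_1$, is at least $m_1(d_1)$ for $y\ge d_1$, and equals $d_2$ for $y\ge d_1+d_2$.

Normalize directions by $\|a\|_1=1$, so that $a'X\sim H_0$ under $F_0$. A minimizer $t$ of $O$ satisfies $O(t)\le O(0)\le d_0$. The coordinate directions then give $|t_j|\le d_1+d_0d_2$ for every $j$. This proves the upper bound.

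For the lower bound, fix $d_1<\sigma<d_1+d_0d_2$. Put the contamination at $R\mathbf 1$, where $\mathbf 1=(1,\dots,1)'$ and $R$ is large. We claim that

$$O(\sigma\mathbf 1)\le d_0(1-\sigma/R).\tag{14}$$

By symmetry it suffices to consider directions with $y=Ra'\mathbf 1\in[0,R]$. There are three ranges.

- If $y\le d_1$, the outlyingness equals $(1-\sigma/R)y/m_1(y)$.
- If $d_1\le y\le Rd_1/\sigma$, it is at most $(1-\sigma/R)d_1/m_1(d_1)$.
- For larger $y$ the MAD is $d_2$, and the outlyingness is at most $(\sigma-d_1)/d_2<d_0$.

This proves (14) for large $R$.

Let $y^*$ attain the maximum that defines $d_0$. Since $p\ge2$, there is a direction with $\|a\|_1=1$ and $Ra'\mathbf 1=y^*$. For any $t$, average the inequality $O(t)\ge(y^*-a't)/m_1(y^*)$ over the permutations of the coordinates of $a$. We obtain $O(t)\ge d_0(1-\bar t/R)$, where $\bar t$ is the mean of the coordinates of $t$.

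By (14), every minimizer has $\bar t\ge\sigma$, and hence $\|t\|\ge\sqrt p\,\sigma$. Let $\sigma$ increase to $d_1+d_0d_2$. □
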